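\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CE}{C_{\mathrm{EA}}}
\newcommand{\Reg}{\mathcal{C}_{\mathrm{CQE}}}
\DeclareMathOperator{\Tr}{Tr}
\begin{document}

\title{No channel is half a qubit:\\ a staircase law for the dynamic capacity region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unassisted code that sends $C$ bits and $Q$ qubits per use of a quantum channel obeys $C+2Q\leq\CE$, where $\CE$ is the entanglement-assisted classical capacity. We determine which pairs $(C,Q)$ can meet this bound for some finite-dimensional channel without input constraints. They are exactly those with $Q\leq\log\lfloor 2^{(C+2Q)/2}\rfloor$. The answer is the same if we only ask to approach the bound along a sequence of channels of growing dimension. In particular, a quantum capacity that is close to $\CE/2$ is close to the logarithm of an integer. Also, for every $c<2$, the bound $Q\leq\CE/2$ improves by a constant factor for all tensor products of channels that each have $\CE\leq c$. The same staircase is an exact limit of the regularized quantum dynamic capacity formula, optimized over channels. Our constants are independent of dimension and blocklength, but they come from a compactness argument and are not explicit.
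\end{abstract}

\section{Introduction}

Quantum Shannon theory values a noisy resource by the noiseless resources that many copies of it can produce. For a quantum channel, the dynamic capacity theorem of Hsieh and Wilde \cite{HW10,WH12} gives the complete account in terms of classical communication, quantum communication, and entanglement. Wilde and Hsieh \cite{WH12} describe the resulting region as a union of translates of one fixed cone, and they encode its boundary in the quantum dynamic capacity formula.

The rates in this theory are real numbers, and one expects every resource to come in any amount. A suitable binary symmetric channel is worth exactly half a bit. A suitable pure state is worth exactly half an ebit. Is there a channel that is worth exactly half a qubit? Its dynamic capacity region would be the cone with apex $(0,\frac12,0)$, so its quantum capacity would be $\frac12$ and its entanglement-assisted classical capacity would be $1$. The obvious candidates fail. For example, the qubit erasure channel with $\CE=1$ has no quantum capacity at all. But the region is given by a regularized formula, and superadditivity in high dimensions has defeated many intuitions drawn from examples \cite{SY08}.

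We answer a more general question. Converting a channel into $C$ bits and $Q$ qubits cannot increase its entanglement-assisted capacity, so $C+2Q\leq\CE$. Call the conversion \emph{lossless} when equality holds. We prove that the largest quantum rate of a lossless conversion, over all channels with $\CE=c$, is
\begin{equation}
\ell(c)\equiv\log\big\lfloor 2^{c/2}\big\rfloor , \label{eq:stair}
\end{equation}
and that nearly lossless conversions do essentially no better, whatever the dimensions of the channel. Thus no channel is half a qubit, and no sequence of channels approaches one. The bound applies separately to each factor of a tensor product, so that a qubit also cannot be split losslessly between two channels with $\CE>0$.

The closest results that we know are of two kinds. The first concerns channels. Shirokov \cite{Shi12} characterized equality of $\CE$ with the Holevo capacity for a fixed channel. Bhalerao \textit{et al.}\ \cite{B26} showed that the quantum capacity is single-letter when the coherent information is within $1/(12d^2)$ of $\log d$, where $d$ is the input dimension. In our problem no dimension is given, and the integer has to be extracted from the capacities. The second kind concerns entropy vectors. Zhang and Yeung \cite{ZY97} and Mat\'{u}\v{s} \cite{Mat06} found integrality constraints on faces of the classical entropy cone, and the inequality of Mat\'{u}\v{s} has the same staircase shape as ours. Christandl, Durhuus, and Wolff \cite{CDW23} found non-homogeneous constraints on quantum entropy vectors. All of those constraints disappear on passing to the closure, which is a convex cone. The staircase (\ref{eq:stair}) survives both closure and regularization.

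The proof reduces a nearly lossless code to one channel use on which two conditional mutual informations are small. If they vanished, the structure theorem for quantum Markov chains \cite{HJPW04} would finish the argument. However, approximate Markov chains can be far from exact ones \cite{ILW08,CSW12}. Kitaev \cite{Kit24} obtains dimension-independent structure for almost idempotent channels, but under a hypothesis in the completely bounded norm, whereas ours concerns a single state. We instead construct a von Neumann algebra in an ultraproduct, and we use dense coding to bound the size of its matrix blocks.

Section~\ref{sec:def} collects the tools we need, Section~\ref{sec:task} defines lossless conversion, and Section~\ref{sec:thm} states the results. Section~\ref{sec:ach} constructs the optimal channels. Section~\ref{sec:conv} reduces the converse to a statement about one channel use, which Section~\ref{sec:single} proves. Section~\ref{sec:cor} draws consequences for the dynamic capacity formula and the quantum capacity. We end with some open problems.

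\section{Definitions and notation}\label{sec:def}

All channels have finite-dimensional input and output and no input constraint. Logarithms are base two, $H_2$ is the binary entropy, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Powers of a density operator are taken on its support. A channel $\N^{A'\to B}$ has an isometric extension $U^{A'\to BE}$. Its quantum capacity is $Q(\N)$, and its entanglement-assisted classical capacity is \cite{BSST02}
\[
\CE(\N)=\max_{\tau_{RA'}}I(R;B)_{\N(\tau)} .
\]
The maximum may be taken over all mixed states and all systems $R$. This capacity is additive under tensor products and convex in the channel.

We use the theorem of Fawzi and Renner \cite{FR15}: for every state $\rho_{XYZ}$ there is a channel $\mathcal{R}^{Z\to YZ}$ with
\begin{equation}
\big\|\rho_{XYZ}^{1/2}\,\mathcal{R}(\rho_{XZ})^{1/2}\big\|_1^2\geq 2^{-I(X;Y|Z)} . \label{eq:FR}
\end{equation}
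We also need the Alicki--Fannes argument \cite{AF04,Win16,Shi17}, with the capacity in place of a dimension.

\begin{lemma}\label{lem:cont}
If $\CE(\N)\leq c$ and $\frac12\|\tau_{RA'}-\tau'_{RA'}\|_1=\theta$, then
\[
\big|I(R;B)_{\N(\tau)}-I(R;B)_{\N(\tau')}\big|\leq\theta c+2(1+\theta)H_2\big(\theta/(1+\theta)\big).
\]
\end{lemma}

\begin{proof}
For a classical flag $Y$ we have $|I(R;B|Y)-I(R;B)|=|I(Y;B|R)-I(Y;B)|\leq H(Y)$. Choose states $\nu,\nu'$ with $\tau+\theta\nu=\tau'+\theta\nu'$, and apply this bound to both decompositions of the normalized sum. The mutual informations for $\nu$ and $\nu'$ lie in $[0,c]$.
\end{proof}

The last tool is a boundary formula for conditional mutual information. For faithful states it is an identity; see Yang \cite{Yang26}, and see \cite{JRSWW18} for the earlier use of such analytic families. We prove the version we need, which allows singular states.

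\begin{lemma}\label{lem:strip}
For a state $\rho=\rho_{XYZ}$, let $\Gamma(z)\equiv\rho_{XZ}^{z}\rho_Z^{-z}\rho_{YZ}^{z}\rho^{1/2-z}$. Then
\[
\frac{\pi}{2}\int_{\mathbb{R}}\left[\frac{\|\Gamma(it)-\rho^{1/2}\|_2^2}{\sinh^2\pi t}+\frac{\|\Gamma(\frac12+it)-\rho^{1/2}\|_2^2}{\cosh^2\pi t}\right]dt\leq(\ln 2)\,I(X;Y|Z).
\]
\end{lemma}

\begin{proof}
The function $f(z)=\Tr\{\rho^{1/2}\Gamma(z)\}$ is a finite sum $\sum_jc_je^{\lambda_jz}$ with real $\lambda_j$. It has $f(0)=1$ and $f'(0)=-(\ln2)I(X;Y|Z)$. The Fourier integrals
\[
\int_{\mathbb{R}}\frac{\pi(1-\cos\lambda t)}{\sinh^2\pi t}\,dt=\lambda\coth\frac{\lambda}{2}-2,\qquad
\int_{\mathbb{R}}\frac{\pi(1-e^{\lambda/2}\cos\lambda t)}{\cosh^2\pi t}\,dt=2-\frac{\lambda e^{\lambda/2}}{\sinh(\lambda/2)}
\]
add up to $-\lambda$. The sine terms in $\operatorname{Re}f$ are odd in $t$, and so
\[
-f'(0)=\pi\int_{\mathbb{R}}\left[\frac{1-\operatorname{Re}f(it)}{\sinh^2\pi t}+\frac{1-\operatorname{Re}f(\frac12+it)}{\cosh^2\pi t}\right]dt .
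\]
We have $\|\Gamma(z)\|_2\leq1$ on both lines. This is clear for $\operatorname{Re}z=0$. For $\operatorname{Re}z=\frac12$ it follows from $\Tr\{\rho_{XZ}\rho_Z^{-z}\rho_{YZ}\rho_Z^{-\bar z}\}=1$. Hence $1-\operatorname{Re}f(z)\geq\frac12\|\Gamma(z)-\rho^{1/2}\|_2^2$ on both lines.
\end{proof}

\section{The information processing task}\label{sec:task}

The dynamic capacity region $\Reg(\N)$ consists of the net rates $(C,Q,E)$ of classical communication, quantum communication, and entanglement that $\N$ can generate. A negative rate means consumption. By the dynamic capacity theorem \cite{HW10,WH12}, it is the closure of the set of triples for which
\begin{align}
n(C+2Q)&\leq I(A_0X;B^n),\nonumber\\
n(Q+E)&\leq I(A_0\rangle B^nX),\label{eq:QE}\\
n(C+Q+E)&\leq I(X;B^n)+I(A_0\rangle B^nX)\label{eq:CQE}
\end{align}
for some $n$ and some ensemble $\{p(x),\phi_x^{A_0A'^n}\}$ of pure inputs to $\N^{\otimes n}$. Here $X$ records $x$, and $2I(A_0\rangle B^nX)=I(A_0;B^n|X)-I(A_0;E^n|X)$. The slice $E=0$, $C,Q\geq0$ is the trade-off region of Devetak and Shor \cite{DS05}.

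Define the \emph{loss} of an ensemble by
\begin{align}
\Delta&\equiv n\CE(\N)-I(X;B^n)-2I(A_0\rangle B^nX)\nonumber\\
&=\big[n\CE(\N)-I(A_0X;B^n)\big]+I(A_0;E^n|X). \label{eq:loss}
\end{align}
Both terms in (\ref{eq:loss}) are non-negative. Adding (\ref{eq:QE}) and (\ref{eq:CQE}) gives
\begin{equation}
\CE(\N)-C-2Q-2E\geq\Delta/n\geq0 . \label{eq:lossrate}
\end{equation}

\begin{definition}[Lossless pairs]
A pair $(C,Q)$ of non-negative rates is \emph{lossless} if some channel $\N$ has $(C,Q,0)\in\Reg(\N)$ and $\CE(\N)=C+2Q$. It is \emph{asymptotically lossless} if there are channels $\N_k$, of any dimensions, and points of $\Reg(\N_k)$ converging to $(C,Q,0)$, such that $\CE(\N_k)\to C+2Q$.
\end{definition}

By the quantum reverse Shannon theorem \cite{BDHSW14,BCR11}, the lossless conversions are the ones that can be undone with free entanglement. A channel worth half a qubit would make the pair $(0,\frac12)$ lossless.

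\section{The staircase theorem}\label{sec:thm}

Recall the function $\ell$ from (\ref{eq:stair}).

\begin{theorem}[Lossless pairs]\label{thm:pairs}
For $C,Q\geq0$ the following are equivalent:
\begin{enumerate}
\item $(C,Q)$ is lossless;
\item $(C,Q)$ is asymptotically lossless;
\item $Q\leq\ell(C+2Q)$.
\end{enumerate}
\end{theorem}

The converse part comes from an outer bound on every dynamic capacity region.

\begin{theorem}[Staircase bound]\label{thm:main}
For every $c\geq0$ and $\varepsilon>0$ there is a finite constant $L(c,\varepsilon)>0$ with the following property. If $\CE(\N)\leq c$, then every $(C,Q,E)\in\Reg(\N)$ satisfies
\begin{equation}
Q+E\leq\ell(c)+\varepsilon+L(c,\varepsilon)\,\big[\CE(\N)-C-2Q-2E\big]. \label{eq:main}
\end{equation}
More generally, if $\N=\N_1\otimes\cdots\otimes\N_m$ with $\CE(\N_j)\leq c_j$, then every $(C,Q,E)\in\Reg(\N)$ satisfies
\begin{equation}
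Q+E\leq\sum_{j=1}^m\big(\ell(c_j)+\varepsilon\big)+\max_jL(c_j,\varepsilon)\,\big[\CE(\N)-C-2Q-2E\big]. \label{eq:product}
\end{equation}
\end{theorem}

The first statement of Theorem~\ref{thm:pairs} trivially implies the second. The rest of the proof has two parts:
\begin{enumerate}
\item The direct part, in Section~\ref{sec:ach}, shows that the third statement implies the first.
\item The converse part, in Sections~\ref{sec:conv} and~\ref{sec:single}, proves Theorem~\ref{thm:main}. Given an asymptotically lossless pair, choose $c>C+2Q$ with $\ell(c)=\ell(C+2Q)$. Apply (\ref{eq:main}) to $\N_k$, let $k\to\infty$, and then let $\varepsilon\to0$. This gives the third statement.
\end{enumerate}

\section{Achievable lossless pairs}\label{sec:ach}

Let $c=C+2Q$ and $d=\lfloor2^{c/2}\rfloor$, and suppose that $Q\leq\log d$. Define a channel $\mathcal{S}_d$ from $\mathbb{C}^{d^2}\oplus\mathbb{C}^d$ to $\mathbb{C}^d\otimes\mathbb{C}^d$ as follows. It measures which summand the input lies in, and does not report the outcome. In the first case it acts as a noiseless classical channel on $d^2$ symbols. In the second case it maps $\rho$ to $\rho\otimes I/d$.

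In either case $H(B|R)\geq0$ for every reference system $R$. By concavity of conditional entropy the same holds for $\mathcal{S}_d$, so $\CE(\mathcal{S}_d)\leq2\log d$. The two summands achieve $(2\log d,0,0)$ and $(0,\log d,0)$, and therefore $\CE(\mathcal{S}_d)=2\log d$.

Now tensor $\mathcal{S}_d$ with a classical channel of Shannon capacity $c-2\log d$. The product has $\CE=c$, and it achieves both $(c,0,0)$ and $(c-2\log d,\log d,0)$. Time-sharing between these points achieves $(C,Q,0)$.

\section{Converse proof}\label{sec:conv}

The converse rests on the following statement about one channel use.

\begin{proposition}\label{prop:single}
For every $c\geq0$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Let $\CE(\N)\leq c$, let $\psi^{AGFA'}$ be a pure state, and let $\rho_{AGFBE}=U\psi U^\dagger$. If
\[
I(GF;B|A)_\rho+I(A;E|G)_\rho\leq\delta ,
\]
then $I(A;B)_\rho-I(G;B)_\rho\leq2\ell(c)+2\varepsilon$.
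\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $I(A;B)\leq c$, the proposition implies that
\begin{equation}
I(A;B)-I(G;B)\leq2\ell(c)+2\varepsilon+\frac{c}{\delta}\big[I(GF;B|A)+I(A;E|G)\big] \label{eq:linear}
\end{equation}
with no smallness assumption. Put $L(c,\varepsilon)\equiv\frac12+c/\delta$ and $L\equiv\max_jL(c_j,\varepsilon)$.

Fix an ensemble for $\N^{\otimes n}$, with loss $\Delta$. Number the $nm$ individual channel uses by $i$, and let $\gamma_i$ be the entanglement-assisted capacity of the $i$th one, so that $\sum_i\gamma_i=n\CE(\N)$. Purify the ensemble as $\sum_x\sqrt{p(x)}\,|x\rangle^X|x\rangle^{X'}|x\rangle^{X''}|\phi_x\rangle$. Apply the isometric extensions of all uses except the $i$th, and group the resulting systems as
\[
A_i\equiv XA_0B_{<i},\qquad G_i\equiv X'E_{>i},\qquad F_i\equiv X''E_{<i}B_{>i}.
\]
Together with the $i$th input, these are in a pure state. Define
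\[
a_i\equiv\gamma_i-I(A_i;B_i),\qquad e_i\equiv I(A_i;E_i|G_i).
\]
Because $I(A_iG_iF_i;B_i)\leq\gamma_i$, we have $I(G_iF_i;B_i|A_i)\leq a_i$. The chain rule gives
\begin{equation}
\sum_ia_i\leq n\CE(\N)-I(A_0X;B^n)\leq\Delta. \label{eq:suma}
\end{equation}
For the other terms,
\begin{align*}
\sum_ie_i&=I(A_0;E^n|X)+\sum_iI(B_{<i};E_i|XA_0E_{>i})\\
&=I(A_0;E^n|X)+\sum_iI(E_{>i};B_i|XA_0B_{<i})\\
&\leq I(A_0;E^n|X)+\sum_ia_i\\
&\leq\Delta .
\end{align*}
The first equality is the chain rule. The second is the sum identity of Csisz\'{a}r and K\"{o}rner \cite{CK78}: both sums expand to $\sum_{j<i}I(B_j;E_i|XA_0B_{<j}E_{>i})$. The first inequality is data processing, and the second combines (\ref{eq:suma}) with (\ref{eq:loss}).

We can now bound the coherent information:
\begin{align}
2I(A_0\rangle B^nX)&=\sum_i\big[I(A_0;B_i|XB_{<i}E_{>i})-I(A_0;E_i|XB_{<i}E_{>i})\big]\nonumber\\
&\leq\sum_i\big[\gamma_i-I(G_i;B_i)\big]\nonumber\\
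&=\sum_i\big[a_i+I(A_i;B_i)-I(G_i;B_i)\big]\nonumber\\
&\leq2n\sum_j\big(\ell(c_j)+\varepsilon\big)+2L\Delta. \label{eq:ensemble}
\end{align}
The first equality telescopes the quantities $I(A_0;B_{\leq i}E_{>i}|X)$. For the first inequality we drop the subtracted terms, and use $I(A_0XB_{<i}E_{>i};B_i)\leq\gamma_i$ and $I(XB_{<i}E_{>i};B_i)\geq I(G_i;B_i)$. The last inequality applies (\ref{eq:linear}) to each use, followed by the bounds on $\sum_ia_i$ and $\sum_ie_i$.

Combining (\ref{eq:ensemble}) with (\ref{eq:QE}) and (\ref{eq:lossrate}), and taking the closure, proves (\ref{eq:product}). The case $m=1$ is (\ref{eq:main}).
\end{proof}

\section{The bound for a single channel use}\label{sec:single}

We now prove Proposition~\ref{prop:single}. Put $d\equiv\lfloor2^{c/2}\rfloor$.

The exact case explains the plan, although we do not use it. If $I(GF;B|A)=0$, then $A$ splits as $\bigoplus_jA_j^{L}\otimes A_j^{R}$, where only $j$ and $A_j^{L}$ are correlated with $B$ \cite{HJPW04}. The environment knows $j$. If also $I(A;E|G)=0$, then $G$ knows $j$, and $A_j^{L}$ is decoupled from the environment. Dense coding then shows that its rank is at most $d$. So $A$ holds at most $2\log d$ more bits of information about $B$ than $G$ does. We will recover this picture in a limit.

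Suppose that the proposition fails. Then there is a sequence of channels with $\CE\leq c$ and of states, indexed by $k$, such that
\begin{equation}
I(GF;B|A)\to0,\qquad I(A;E|G)\to0,\qquad I(A;B)-I(G;B)>2\log d+2\varepsilon . \label{eq:contra}
\end{equation}
We usually suppress $k$, and we write $R\equiv AGF$.

We may assume that $\rho_{RB}>0$ and $\dim A'=\dim R$. To arrange this, adjoin to $A'$ a large register that the channel hands to $E$. Perturb $\psi$ so that $\rho_R>0$, and restrict the input to the support of $\psi_{A'}$. Then mix the channel with a small amount of the channel whose output is maximally mixed. No step increases $\CE$. By purity, the quantities in (\ref{eq:contra}) are continuous functions of $\rho_{RB}$, so small enough perturbations preserve (\ref{eq:contra}).

\subsection{Estimates in finite dimensions}

Let
\[
\zeta\equiv\rho_{RB}^{1/2},\qquad W\equiv\rho_{AB}^{1/2}\rho_A^{-1/2}.
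\]
Two maps preserve the Hilbert--Schmidt norm. The first sends an operator $x$ on $R$ to the operator $Wx$ on $RB$. The second, for subsystems $S\subseteq S'\subseteq R$, sends an operator $\eta$ on $SB$ to the operator $\eta\rho_S^{-1/2}\rho_{S'}^{1/2}$ on $S'B$. Below, $o(1)$ refers to $k\to\infty$, and constants in $O(\cdot)$ depend only on $c$.

\begin{lemma}\label{lem:est}
\begin{enumerate}
\item For $S\in\{AG,AF,R\}$ we have $\|W\rho_S^{1/2}-\rho_{SB}^{1/2}\|_2\to0$.
\item $\displaystyle\lim_{\tau\to0}\limsup_{k\to\infty}\frac1\tau\int_0^\tau\|\rho_R^{2it}\zeta\rho_R^{-2it}-\zeta\|_2^2\,dt=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $S\subseteq R$ put $\omega_S\equiv\rho_S\otimes\rho_B$. We first claim that
\begin{equation}
\|\rho_{SB}^{1/2+it}-\rho_{SB}^{1/2}\omega_S^{it}\|_2=\|\rho_{SB}^{1/2+it}-\omega_S^{it}\rho_{SB}^{1/2}\|_2=O(|t|^{1/2}). \label{eq:equi}
\end{equation}
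Let $(p_j,|u_j\rangle)$ and $(q_l,|v_l\rangle)$ be eigensystems of $\rho_{SB}$ and $\omega_S$. Let $Z$ take the value $\ln(p_j/q_l)$ with probability $p_j|\langle u_j|v_l\rangle|^2$. Both squared norms equal $\mathbb{E}|e^{itZ}-1|^2\leq2|t|\,\mathbb{E}|Z|$. Now $\mathbb{E}Z=(\ln2)I(S;B)\leq c$ and $\mathbb{E}e^{-Z}=1$. Hence $\mathbb{E}|Z|\leq c+2$, which proves the claim.

For the first statement, apply Lemma~\ref{lem:strip} to $I(B;S\setminus A|A)=o(1)$. For each fixed $\tau>0$, it gives $t=t_k\in[0,\tau]$ with $\|\Gamma(\frac12+it)-\rho_{SB}^{1/2}\|_2=o(1)$. Multiplying on the right by the unitary $\rho_{SB}^{it}\omega_S^{-it}$ yields
\[
\big\|(\rho_{AB}^{1/2+it}\omega_A^{-it})\rho_A^{-1/2}\rho_S^{1/2}-\rho_{SB}^{1/2+it}\omega_S^{-it}\big\|_2=o(1).
\]
By (\ref{eq:equi}), $\|W\rho_S^{1/2}-\rho_{SB}^{1/2}\|_2\leq O(\tau^{1/2})+o(1)$. This suffices, as $\tau$ is arbitrary.

For the second statement, write $\Sigma_t(x)\equiv\rho_B^{it}x\rho_B^{-it}$. Let $\approx$ denote Hilbert--Schmidt distance $O(|t|^{1/2})+o(1)$, with the $o(1)$ uniform in $t$. For $S\in\{AG,AF\}$, the first statement and (\ref{eq:equi}) give
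\[
W\rho_S^{1/2+it}\approx\rho_{SB}^{1/2}\rho_S^{it}\approx\Sigma_t(\rho_S^{it}\rho_{SB}^{1/2})\approx\Sigma_t(\rho_S^{it}W\rho_S^{1/2}).
\]
Multiplying on the right by $\rho_S^{-1/2}\rho_R^{1/2}$, we obtain
\begin{equation}
W\rho_S^{it}\rho_R^{1/2}\approx\Sigma_t(\rho_S^{it}\zeta). \label{eq:cov}
\end{equation}

Next, purity gives $I(A;A'|G)_\psi=I(A;E|G)+I(A;B|F)\leq c+o(1)$. We apply Lemma~\ref{lem:strip} to $\psi_{AA'G}$. On the vector $|\psi\rangle$, a power of a marginal acts as the same power of the complementary marginal. So, with $u_t\equiv(\rho_G\otimes\rho_F)^{-it}$,
\[
\beta(t)\equiv\|\Gamma(it)-\psi_{AA'G}^{1/2}\|_2=\big\|(\rho_{AG}^{it}u_t\rho_{AF}^{it}-I)|\psi\rangle\big\|=\big\|(u_t\rho_{AF}^{it}-\rho_{AG}^{-it})\rho_R^{1/2}\big\|_2 .
\]
The lemma shows that $\tau^{-1}\int_0^\tau\beta(t)^2dt=O(\tau)$ for $\tau\leq1$ and large $k$. The last norm is unchanged if $\zeta$ replaces $\rho_R^{1/2}$, because $\Tr_B\zeta^2=\rho_R$. Consider the five operators
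\[
\Sigma_t(\rho_{AG}^{-it}\zeta),\quad\Sigma_t(u_t\rho_{AF}^{it}\zeta),\quad Wu_t\rho_{AF}^{it}\rho_R^{1/2},\quad W\rho_{AG}^{-it}\rho_R^{1/2},\quad\Sigma_{-t}(\rho_{AG}^{-it}\zeta).
\]
The first and second are at distance $\beta(t)$, and so are the third and fourth. The other two consecutive pairs are related by (\ref{eq:cov}), since $u_t$ commutes with $W$. Comparing the two ends gives
\[
\|\Sigma_{2t}(\zeta)-\zeta\|_2\leq2\beta(t)+O(|t|^{1/2})+o(1).
\]
Finally, (\ref{eq:equi}) gives $\rho_R^{2it}\Sigma_{2t}(\zeta)\rho_R^{-2it}\approx\zeta$. The second statement follows.
\end{proof}

Let $\HH_k$ be the Hilbert space of $RA'$. We identify it with the Hilbert--Schmidt operators on $R$ by $x|\psi\rangle\mapsto x\rho_R^{1/2}$. Operators on $R$ then act by left multiplication, and operators on $A'$ are the right multiplications. Expand $\zeta=\sum_\alpha\xi_\alpha\otimes b_\alpha$ in an orthonormal basis of Hermitian operators $b_\alpha$ on $B$. The $\xi_\alpha$ are Hermitian, and $\sum_\alpha\xi_\alpha^2=\rho_R$. Define a state on $RA'$ by
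\[
\Omega\equiv\sum_\alpha|\xi_\alpha\rangle\langle\xi_\alpha|=\mathbb{E}\,|\xi(g)\rangle\langle\xi(g)|,\qquad\xi(g)\equiv\sum_\alpha g_\alpha\xi_\alpha ,
\]
where the $g_\alpha$ are independent standard real Gaussian variables.

\begin{lemma}\label{lem:omega}
There are channels $\Lambda^{G\to E}$, $\Lambda'^{\,G\to A}$, and $\mathcal{P}^{E\to A'}$ such that, up to $o(1)$ in trace norm,
\[
\rho_{AE}=\Lambda(\rho_{AG}),\qquad\Omega_{AA'}=\mathcal{P}\Lambda(\rho_{AG}),\qquad\Omega_{GA'}=\psi_{GA'},\qquad\Omega_{AA'}=\Lambda'(\psi_{GA'}).
\]
\end{lemma}

\begin{proof}
As a vector, $\zeta$ purifies $\rho_{RB}$ on $A'\bar B$, where $\bar B$ is a copy of $B$. Its marginal on $RA'$ is $\Omega$. The vector $U|\psi\rangle$ purifies the same state on $E$. Hence $\Omega=\mathcal{P}(\rho_{RE})$ for some channel $\mathcal{P}$.

By (\ref{eq:FR}) and $I(A;E|G)\to0$, the state $\rho_{AE}$ is close both to some $\Lambda(\rho_{AG})$ and to some $\Lambda'(\rho_{GE})$. This gives the first two relations, and shows that $\Omega_{AA'}$ is close to $\Lambda'(\Omega_{GA'})$. By Lemma~\ref{lem:est}, $\zeta$ is close to $W\rho_R^{1/2}$, which is the image of $|\psi\rangle$ under an isometry from $A$ to $AB\bar B$. This gives the third relation, and with it the fourth.
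\end{proof}

The next lemma says that the random vector $\xi(g)$ can be reached from $|\psi\rangle$ by operators of bounded norm. We obtain it by cutting off the modular spectrum, as in \cite[Proposition~4.11]{AH14}, and then using a fourth-moment estimate of Khintchine type. Let $\mathcal{B}_M\equiv\{y\rho_R^{1/2}:\|y\|\leq M\}$.

\begin{lemma}\label{lem:reg}
$\displaystyle\lim_{M\to\infty}\sup_k\mathbb{E}\operatorname{dist}(\xi(g),\mathcal{B}_M)^2=0$.
\end{lemma}

\begin{proof}
Fix $\theta>0$, and let $K\xi\equiv[\ln\rho_R,\xi]$. For $|u|\geq1/\tau$ we have $\tau^{-1}\int_0^\tau|e^{2itu}-1|^2dt\geq1$. By the second part of Lemma~\ref{lem:est}, there is thus a smooth compactly supported function $f$, independent of $k$, with $\sum_\alpha\|\xi_\alpha-f(K)\xi_\alpha\|_2^2\leq\theta$ for all large $k$. Put $h(u)\equiv e^{u/2}f(u)$ and
\[
y_\alpha\equiv f(K)(\xi_\alpha\rho_R^{-1/2})=h(K)(\rho_R^{-1/2}\xi_\alpha).
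\]
The column $(\xi_\alpha\rho_R^{-1/2})_\alpha$ and the row $(\rho_R^{-1/2}\xi_\alpha)_\alpha$ have operator norm one. By Fourier inversion, $f(K)$ and $h(K)$ are integrals of the unitary conjugations $e^{itK}$ against integrable functions. So there is a constant $\kappa$, depending only on $f$, with
\[
\Big\|\sum_\alpha y_\alpha^\dagger y_\alpha\Big\|\leq\kappa,\qquad\Big\|\sum_\alpha y_\alpha y_\alpha^\dagger\Big\|\leq\kappa .
\]
For $y\equiv\sum_\alpha g_\alpha y_\alpha$ and $P_{\alpha\beta}\equiv y_\alpha^\dagger y_\beta$, Wick's formula gives
\[
\mathbb{E}(y^\dagger y)^2=\sum_{\alpha,\beta}\big(P_{\alpha\alpha}P_{\beta\beta}+P_{\alpha\beta}P_{\beta\alpha}+P_{\alpha\beta}P_{\alpha\beta}\big).
\]
The first two sums have norm at most $\kappa^2$. By the operator Cauchy--Schwarz inequality, so does the third. Let $y_M$ be $y$ multiplied on the right by the spectral projection of $y^\dagger y$ for $[0,M^2]$. Then $\|y_M\|\leq M$ and $\mathbb{E}\|(y-y_M)\rho_R^{1/2}\|_2^2\leq3\kappa^2/M^2$. The expectation in the lemma is therefore at most $2\theta+6\kappa^2/M^2$ for all large $k$. For each of the finitely many other $k$ it tends to zero as $M\to\infty$, because $\rho_R>0$.
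\end{proof}

The last ingredient is the generalized conditional expectation of Accardi and Cecchini \cite{AC82},
\[
T(x)\equiv\rho_A^{-1/2}\Tr_{GF}\{\rho_R^{1/2}x\rho_R^{1/2}\}\rho_A^{-1/2}.
\]
It is a unital completely positive map from operators on $R$ to operators on $A$, and it preserves expectations in $\rho_R$. Define isometries from the Hilbert--Schmidt operators on $A$ into $\HH_k$ by $V_1\eta\equiv\eta\rho_A^{-1/2}\rho_R^{1/2}$ and $V_2\eta\equiv\rho_R^{1/2}\rho_A^{-1/2}\eta$. The contraction $\widehat T\equiv V_1V_2^\dagger$ satisfies $\widehat Tx|\psi\rangle=T(x)|\psi\rangle$.

Lemma~\ref{lem:est} says that $(V_1\otimes I)\rho_{AB}^{1/2}$ is close to $\zeta$. Taking adjoints, so is $(V_2\otimes I)\rho_{AB}^{1/2}$. Therefore
\begin{equation}
\mathbb{E}\|\widehat T\xi(g)-\xi(g)\|^2=\|(\widehat T\otimes I)\zeta-\zeta\|_2^2\to0 . \label{eq:fixed}
\end{equation}

\subsection{The limiting algebra}

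Fix a free ultrafilter on the indices $k$. From now on, all limits in $k$ are taken along it. Let $\HH$ be the Hilbert space ultraproduct of the $\HH_k$, and let $\Psi\in\HH$ be given by the vectors $|\psi\rangle$. For a subsystem $S$ of $RA'$, the bounded sequences of operators on $S$ form a C$^*$-algebra $\mathfrak{A}_S$ acting on $\HH$. Let $\M_S$ be its weak closure. An ultraproduct of standard forms is a standard form (see \cite{Ray02} and \cite[Theorem~3.18]{AH14}). In our setting this gives
\[
\M_R'=\M_{A'} .
\]
Let $s\in\M_R$ and $s'\in\M_{A'}$ be the projections onto $\overline{\M_{A'}\Psi}$ and $\overline{\M_R\Psi}$, respectively. Put $\HH_0\equiv ss'\HH$. The algebras $s\M_Rs$ and $s'\M_{A'}s'$ act faithfully on $\HH_0$. There they are commutants of each other, and $\Psi$ is cyclic and separating.

We will use the following \emph{lifting property}. Let $S\in\{A,A'\}$, and let $x$ be a contraction, a self-adjoint contraction, or a finite column contraction with entries in $\M_S$. Then some $\tilde x$ of the same kind, with entries in $\mathfrak{A}_S$, agrees with $x$ on $\HH_0$. To see this, take a sequence representing $x\Psi$. By Kaplansky's density theorem, its distance to the compact set of vectors $x_k|\psi\rangle$, with $x_k$ of the given kind, tends to zero. Choosing nearest points gives $\tilde x\Psi=x\Psi$. Applying the commutant gives agreement on $\HH_0$.

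The maps $T$ define a unital completely positive map $\mathfrak{A}_R\to\mathfrak{A}_A$. Its composition with a vector state is again a vector state, since every state on $R$ has a purification in $\HH_k$. So it is ultraweakly continuous, and it extends to a normal map $T:\M_R\to\M_A$. The extension preserves expectations in $\Psi$ and satisfies $T(x)\Psi=\widehat Tx\Psi$. In particular $T(1-s)s=0$. Thus $T_0(x)\equiv sT(x)s$ is a normal unital completely positive map on $s\M_Rs$ that preserves a faithful normal state.

We apply two standard theorems to $T_0$. By the mean ergodic theorem \cite{KN79}, the fixed points of such a map form a von Neumann subalgebra $\F$. Moreover, its Ces\`{a}ro means converge pointwise ultraweakly to a state-preserving normal conditional expectation onto $\F$. Let
\[
\K\equiv\overline{\F\Psi}\subseteq\HH_0,
\]
and let $p$ be the projection onto $\K$. By Takesaki's theorem \cite{Tak72}, the existence of this conditional expectation implies that the modular conjugation $J$ of $s\M_Rs$ restricts on $\K$ to that of $\F$. We regard $\F$ as acting on $\K$, where its commutant is $\F'=J\F J$.

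\begin{lemma}\label{lem:impl}
Every element of $\F$ extends to an element of $\M_A$ that commutes with $p$. Every element of $\F'$ extends to an element of $\M_{A'}$ that commutes with $p$. Both extension maps are completely positive contractions. Every vector in $\HH_0$ fixed by $\widehat T$ lies in $\K$.
\end{lemma}

\begin{proof}
For $x\in\F$ we have $sT(x)\Psi=x\Psi$ and $\|T(x)\Psi\|\leq\|x\Psi\|$. Hence $T(x)\Psi=x\Psi$, and $T(x)$ agrees with $x$ on $\HH_0$. The same holds for $x^\dagger$, so $T(x)$ commutes with $p$. This is the first extension. The second is the element of $s'\M_{A'}s'$ that acts as $JxJ$ on $\HH_0$; both it and its adjoint preserve $\K$.

On $\HH_0$, the contraction $s\widehat T$ maps $x\Psi$ to $T_0(x)\Psi$ for $x\in s\M_Rs$. Its Ces\`{a}ro means converge to the projection onto its fixed vectors. This projection therefore maps each $x\Psi$ into $\F\Psi$, which proves the last statement.
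\end{proof}

The states $\Omega$ need not converge to a density operator on $\HH$. Nevertheless, they are supported on $\K$ in the following sense.

\begin{lemma}\label{lem:support}
If $x=(x_k)$ is a bounded sequence of operators on $RA'$ and $pxp=0$, then $\lim\Tr\{\Omega x_k\}=0$.
\end{lemma}

\begin{proof}
Otherwise we may suppose that the $x_k$ are self-adjoint contractions and that the limit is $3\theta>0$. We have $\mathbb{E}\|\xi(g)\|^4\leq3$. By Cauchy--Schwarz, for a set of $k$ in the ultrafilter, the event $\langle\xi(g),x_k\xi(g)\rangle\geq\theta$ has probability at least $\theta^2/3$.

By Lemma~\ref{lem:reg}, equation (\ref{eq:fixed}), and Markov's inequality, there are numbers $M_1,M_2,\ldots$, independent of $k$, and numbers $r_k\to0$, such that the conditions
\[
\operatorname{dist}(\xi(g),\mathcal{B}_{M_j})\leq1/j\ \text{ for all }j\geq1,\qquad\|\widehat T\xi(g)-\xi(g)\|\leq r_k
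\]
fail with total probability at most $\theta^2/6$. For each $k$ in the above set, choose an outcome $g$ in the first event that also satisfies these conditions.

The chosen vectors are bounded, so they define $\xi\in\HH$ with $\widehat T\xi=\xi$ and $\xi\in\overline{\M_R\Psi}$. Each $\xi(g)$ is Hermitian, so it is as close to $\rho_R^{1/2}y^\dagger$ as it is to $y\rho_R^{1/2}$. Hence also $\xi\in\overline{\M_{A'}\Psi}$. Thus $\xi\in\HH_0$, and Lemma~\ref{lem:impl} gives $\xi\in\K$. But $\langle\xi,x\xi\rangle\geq\theta$, contrary to $pxp=0$.
\end{proof}

The center of $\F$ plays the role of the label $j$: the environment sees only the center, and $G$ holds a copy of it.

\begin{lemma}\label{lem:center}
\begin{enumerate}
\item For every bounded sequence $e$ of operators on $E$, the operator $pU^\dagger eUp$ lies in the center of $\F$.
\item For every $x\in\mathfrak{A}_{AA'}$, the operator $pxp$ commutes with the center of $\F$.
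\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:omega} gives $\langle\Psi,aU^\dagger eU\Psi\rangle=\langle\Psi,a\Lambda^\dagger(e)\Psi\rangle$ for all $a\in\mathfrak{A}_A$, and hence for all $a\in\M_A$. Since $\K\subseteq\overline{\M_A\Psi}$, it follows that $pU^\dagger eUp=p\Lambda^\dagger(e)p$. The operator $\Lambda^\dagger(e)\in\mathfrak{A}_G$ commutes with $\M_A$ and $\M_{A'}$. By Lemma~\ref{lem:impl}, its compression commutes with both $\F$ and $\F'$. This proves the first statement.

Let $z$ be a self-adjoint unitary in the center. By Lemma~\ref{lem:impl} and lifting, there are self-adjoint contractions $a\in\mathfrak{A}_A$ and $b\in\mathfrak{A}_{A'}$ that both act as $z$ on $\K$. Put $v\equiv(\mathcal{P}\Lambda)^\dagger(b)\in\mathfrak{A}_G$. Then
\[
\langle a\Psi,v\Psi\rangle=\lim\Tr\{\Omega\,ab\}=1 .
\]
The first equality uses Lemma~\ref{lem:omega}, and the second uses Lemma~\ref{lem:support} for $ab-1$. Since $v$ is a contraction, $v\Psi=a\Psi$. Both operators lie in $\M_R$, so $v$ acts as $z$ on $\K$. Being self-adjoint, $v$ commutes with $p$. It also commutes with $x$, so $pxp$ commutes with $z$. Such unitaries $z$ generate the center.
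\end{proof}

\subsection{Dense coding bounds the matrix blocks}

\begin{lemma}\label{lem:blocks}
The algebra $\F$ has the form $\bigoplus_{r=1}^dM_r(\mathbb{C})\otimes\mathcal{Z}_r$, where each $\mathcal{Z}_r$ is commutative or zero.
\end{lemma}

\begin{proof}
By the type decomposition, a von Neumann algebra not of this form contains non-zero matrix units $e_{ij}$, $1\leq i,j\leq D$, with $D=d+1$. Suppose that $\F$ does, and put $f_{ij}\equiv Je_{ij}J\in\F'$. The projection $e_{11}f_{11}$ is non-zero, since its expectation in $\Psi$ is $\|\Delta_\Psi^{1/4}e_{11}\Psi\|^2$, where $\Delta_\Psi$ is the modular operator. Choose a unit vector $\chi$ in its range, and put $\chi_{ij}\equiv e_{i1}f_{j1}\chi$. For central $z$ and for $x\in\M_R$,
\[
\langle\chi_{ij},z\chi_{i'j'}\rangle=\delta_{ii'}\delta_{jj'}\langle\chi,z\chi\rangle,\qquad
\langle\chi_{ij},x\chi_{i'j'}\rangle=\delta_{jj'}\langle\chi_{i1},x\chi_{i'1}\rangle .
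\]
The second identity holds because $pxp$ commutes with $\F'$.

The $\chi_{ij}$ thus span a copy of $\mathbb{C}^D\otimes\mathbb{C}^D$. Let $\Phi_1,\ldots,\Phi_{D^2}$ be an orthonormal basis of maximally entangled vectors in it. By the second identity, they all induce the same state on $\M_R$. By the first identity and Lemma~\ref{lem:center}, $\langle\Phi_l,U^\dagger eU\Phi_{l'}\rangle=0$ for $l\neq l'$ and every bounded sequence $e$ on $E$.

Represent the $\Phi_l$ by unit vectors in $\HH_k$. Send one of them through the $k$th channel, with a uniformly random index $Y$. The marginals on $R$ become equal in trace norm, so $I(Y;R)\to0$. By Uhlmann's theorem, the pairwise fidelities of the outputs on $RB$ tend to zero, so $I(Y;RB)\to2\log D$. Both limits are independent of the dimensions of $R$ and $B$, because $Y$ has a fixed alphabet. Hence
\[
2\log(d+1)=\lim I(Y;B|R)\leq\lim I(YR;B)\leq c ,
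\]
which contradicts the definition of $d$.
\end{proof}

\subsection{Resetting the blocks}

We finish by erasing the matrix blocks from $A$. This costs at most $2\log d$ bits, and we show that what remains can be prepared from $G$.

Let $e^{(r)}_{ij}$ be the matrix units of the $r$th summand of $\F$. Put $w_i\equiv\sum_{r\geq i}e^{(r)}_{1i}$ for $1\leq i\leq d$, so that $\sum_iw_i^\dagger w_i=1$. By Lemma~\ref{lem:impl} and lifting, there is a column contraction $v=(v_1,\ldots,v_d)$ over $\mathfrak{A}_A$ with $v_i=w_i$ on $\K$. Since $\|v\Psi\|=1$, we have $|v|\Psi=\Psi$. We may therefore replace each term of the sequence $v$ by an isometry from its polar decomposition, without changing its action on $\HH_0$. For each $k$, the $v_i$ are then the $d$ Kraus operators of a channel $\Theta$ on $A$.

Let $x\in\mathfrak{A}_{AA'}$. By the second part of Lemma~\ref{lem:center},
\[
p\,\Theta^\dagger(x)\,p=\sum_iw_i^\dagger(pxp)w_i=\sum_r\sum_{i\leq r}e^{(r)}_{i1}(pxp)e^{(r)}_{1i}.
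\]
This operator commutes with the center and with all the matrix units, so it lies in $\F'$. By Lemma~\ref{lem:impl} and lifting, it equals $pyp$ for some $y\in\mathfrak{A}_{A'}$. Consequently
\[
\lim\Tr\{\Omega\,\Theta^\dagger(x)\}=\lim\Tr\{\Omega y\}=\langle\Psi,y\Psi\rangle=\langle\Psi,\Theta^\dagger(x)\Psi\rangle .
\]
The first equality is Lemma~\ref{lem:support}. The second is the third relation of Lemma~\ref{lem:omega}, and the last holds because $\Psi\in\K$. As $x$ is an arbitrary bounded sequence, $\|\Theta(\Omega_{AA'})-\Theta(\psi_{AA'})\|_1\to0$. The fourth relation of Lemma~\ref{lem:omega} now gives
\begin{equation}
\|\Theta(\psi_{AA'})-\Theta\Lambda'(\psi_{GA'})\|_1\to0 . \label{eq:final}
\end{equation}
These are two \emph{inputs} to the channel, so Lemma~\ref{lem:cont} applies to them. We conclude that
\begin{align*}
I(A;B)_\rho&\leq I(A;B)_{\Theta(\rho_{AB})}+2\log d\\
&=I(A;B)_{\Theta\Lambda'(\rho_{GB})}+2\log d+o(1)\\
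&\leq I(G;B)_\rho+2\log d+o(1),
\end{align*}
with $o(1)$ taken along the ultrafilter. The first inequality holds because $\Theta$ is an isometry followed by the discarding of a $d$-dimensional system. The equality follows from (\ref{eq:final}) and Lemma~\ref{lem:cont}. The last inequality is data processing. This contradicts (\ref{eq:contra}), and completes the proof of Proposition~\ref{prop:single} and of both theorems. \hfill$\square$

\section{Consequences for the capacity formulas}\label{sec:cor}

The quantum dynamic capacity formula \cite{WH12} is
\[
D_{\lambda,\mu}(\N)\equiv\max\Big[I(A_0X;B)+\lambda I(A_0\rangle BX)+\mu\big(I(X;B)+I(A_0\rangle BX)\big)\Big],
\]
where the maximum is over ensembles. Its regularization is $D^{\mathrm{reg}}_{\lambda,\mu}(\N)\equiv\lim_nD_{\lambda,\mu}(\N^{\otimes n})/n$, and $D_{0,0}=\CE$. The staircase can be read off from this formula.

\begin{corollary}
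For every $c\geq0$,
\[
\lim_{\mu\to\infty}\ \sup_{\N:\,D_{0,0}(\N)\leq c}\Big[D^{\mathrm{reg}}_{\mu+1,\mu}(\N)-(\mu+1)D_{0,0}(\N)\Big]=\log\big\lfloor2^{c/2}\big\rfloor .
\]
\end{corollary}

\begin{proof}
For $\lambda=\mu+1$, the objective for $\N^{\otimes n}$ equals $I(A_0X;B^n)+I(A_0\rangle B^nX)+\mu(n\CE(\N)-\Delta)$. If $\mu\geq L(c,\varepsilon)$, then (\ref{eq:ensemble}) bounds it by $n[(\mu+1)\CE(\N)+\ell(c)+\varepsilon]$. Conversely, for every $\mu$, the identity channel in dimension $\lfloor2^{c/2}\rfloor$ attains $\ell(c)$ with a maximally entangled input.
\end{proof}

The next corollary answers the question in the introduction.

\begin{corollary}[No fractional qubits]
For every $\varepsilon>0$ there is $\delta>0$, independent of dimension, such that
\[
\tfrac12\CE(\N)-Q(\N)\leq\delta\quad\Longrightarrow\quad|Q(\N)-\log d|\leq\varepsilon\ \text{ for some integer }d\geq1 .
\]
Moreover, if $Q(\N_1\otimes\N_2)=\frac12\CE(\N_1\otimes\N_2)$, then both $2^{\CE(\N_1)/2}$ and $2^{\CE(\N_2)/2}$ are integers.
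\end{corollary}

\begin{proof}
Take a sequence of counterexamples with $\delta\to0$. Their quantum capacities are bounded, because $\log(d+1)-\log d\to0$. So a subsequence converges to some $x$ that is not the logarithm of an integer. The pair $(0,x)$ is asymptotically lossless, and Theorem~\ref{thm:pairs} gives $x\leq\log\lfloor2^x\rfloor$, a contradiction.

For the second statement put $c_j=\CE(\N_j)$. Letting $\varepsilon\to0$ in (\ref{eq:product}) gives $c_1/2+c_2/2\leq\ell(c_1)+\ell(c_2)$. This forces $\ell(c_j)=c_j/2$ for both $j$.
\end{proof}

Below the first step of the staircase, the loss is a fixed fraction of the capacity. This holds however weak the channels are and however many of them are used together.

\begin{corollary}
For every $c<2$ there is $\gamma>0$ such that, for every $m$ and all channels with $\CE(\N_j)\leq c$,
\[
Q(\N_1\otimes\cdots\otimes\N_m)\leq\Big(\frac12-\gamma\Big)\sum_{j=1}^m\CE(\N_j).
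\]
\end{corollary}

\begin{proof}
We may assume that $c\geq1$. Let $Q$ be the left side, $t\equiv\sum_j\CE(\N_j)$, and $L\equiv L(c,\frac18)$. Take $n$ copies of the product. Group the factors greedily into blocks with $\CE\in[\frac12,c]$, leaving at most one block with $\CE<\frac12$. There are at most $2nt+1$ blocks, and $\ell(c)=0$. So (\ref{eq:product}) gives $nQ\leq(2nt+1)/8+Ln(t-2Q)$. Letting $n\to\infty$ proves the claim with $\gamma=1/(4+8L)$.
\end{proof}

The threshold $2$ cannot be improved, as the noiseless qubit shows.

\section{Conclusion}

We have determined all the rates at which a channel can be converted losslessly into bits and qubits. Quantum communication keeps a trace of its discreteness even for arbitrarily long codes and arbitrarily large systems. Wilde and Hsieh \cite{WH12} report a question of David Avis, whether the inequalities of the dynamic capacity theorem express physical laws. Theorem~\ref{thm:main} adds a non-linear law that all dynamic capacity regions obey, and its origin is that matrix algebras have integer size.

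The absence of input constraints matters. A noiseless qubit whose mean excited population is limited to $\nu\leq\frac12$ has $Q=\CE/2=H_2(\nu)$, which takes every value in $[0,1]$. The proof fails there because Lemma~\ref{lem:blocks} needs the freedom to change the input.

Our constants are not explicit, and finding good ones is the main problem that we leave open. In particular, we have shown that $\sup\{Q(\N):\CE(\N)=1\}$ is strictly below $\frac12$, but we do not know its value. It would also be interesting to know whether $Q(\N)\approx\CE(\N)/2$ forces a good quantum code for a single use of $\N$, uniformly in the dimension. Our argument does not give this, because the receiver may need the central variable of $\F$ in order to decode.

\end{document}
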